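# One Iteration Suffices for the Trivial Lifting in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa, Poirrier and Xavier gave an algorithm for the trivial lifting coefficients of two-row intersection cuts. For a bounded maximal lattice-free set, given with a lattice point in the relative interior of each edge, they proved that after a preprocessing step the algorithm needs at most four iterations on type-3 triangles and one iteration otherwise. Their proof relies on the sharp planar flatness bounds of Hurkens. We give a short elementary proof that avoids these bounds and treats all triangles at once. It shows that the same algorithm, with the same input and preprocessing, always stops after one iteration.

**Keywords** lifting · cutting planes · lattice-free sets

**Mathematics Subject Classification** 90C11 · 52C05

## 1 Introduction

Cutting planes from two rows of a simplex tableau [1] are valid inequalities for a system of the form

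$$f+\sum_{r\in R} r s_r+\sum_{w\in W} w y_w\in\mathbb Z^2,\qquad s_r\in\mathbb R_+,\quad y_w\in\mathbb Z_+,$$

where $f\in\mathbb R^2\setminus\mathbb Z^2$ and $R,W\subseteq\mathbb R^2$ are finite. Let $B$ be a closed convex set with $f$ in its interior, and suppose that $B$ is *lattice-free*, meaning that its interior contains no point of $\mathbb Z^2$. Let $\psi$ be the gauge function of $B-f$. By results of Balas [3], Gomory and Johnson [9] and Balas and Jeroslow [4], the inequality $\sum_r\psi(r)s_r+\sum_w\pi(w)y_w\ge1$ is valid, where

$$\pi(w)=\inf_{k\in\mathbb Z^2}\psi(w+k) \tag{1}$$

is the *trivial lifting* of $\psi$. Each integer variable in each cut therefore gives an instance of (1) to solve.

Dey and Wolsey [7] studied this lifting for maximal lattice-free sets in the plane. Basu, Bonami, Cornuéjols and Margot [5] derived a closed formula for triangles of types 1 and 2 in a standard position. The closest work to ours is that of Fukasawa, Poirrier and Xavier [8], whose algorithm scans the horizontal rows of $w+\mathbb Z^2$. Their main result concerns bounded maximal lattice-free sets, given with a lattice point in the relative interior of each edge. After preprocessing, the scan takes one iteration for quadrilaterals and for triangles of types 1 and 2, and at most four iterations for triangles of type 3 [8, Theorems 17 and 19, with Propositions 8 and 9]. Basu and Sankaranarayanan [6] later gave a lifting algorithm for generalized cross-polyhedra in any dimension, a family that does not include type-3 triangles.

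The analysis in [8] bounds two quantities separately. The vertical width $\lambda$ of $B$ is bounded through the proofs of Hurkens [10], with a further case analysis for triangles of types 1 and 2. The second covering minimum, which is an upper bound on $\pi$, is bounded type by type.

In this paper we replace these estimates with a single one: after preprocessing, there is a number $t\ge1$ such that

$$\pi\le t\qquad\text{and}\qquad(2t-1)\lambda<3 .$$

For triangles, this comes from comparing two areas. For quadrilaterals, it comes from looking at one edge. It implies that one iteration suffices in every case (Theorem 6). The only outside results we use are Pick's formula and Lovász's description of maximal lattice-free sets.

The algorithm, the preprocessing and the stopping argument of Lemma 2 are from [8], and we prove everything we need about them. Lemma 3 is a planar form of an argument of Kannan and Lovász [11]. The parametrization of circumscribed triangles and quadrilaterals goes back to Hurkens [10], and the area identity in (6) appears in Averkov and Wagner [2, Lemma 4.2]. Our contribution is the joint estimate above and its use in place of the flatness bounds.

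## 2 Main algorithm

In this section we recall Algorithm 3 of [8]. From now on $B$ is bounded, so the infimum in (1) is attained. The function $\psi$ is subadditive and positively homogeneous. For $t>0$ we write

$$B_t=f+t(B-f)=\{x:\psi(x-f)\le t\}.$$

For $y\in\mathbb R$ and $j\in\mathbb Z$, define

$$g(y)=\min_{\alpha\in\mathbb R}\psi(\alpha,y),\qquad h(j)=\min_{i\in\mathbb Z}\psi(w_1+i,\,w_2+j).$$

Thus $\pi(w)=\min_j h(j)$ and $h(j)\ge g(w_2+j)$.

**Algorithm 1** (Trivial lifting [8])**.**

1. Set $\zeta^+\leftarrow g(1)$, $\zeta^-\leftarrow g(-1)$, $\eta\leftarrow h(0)$ and $n\leftarrow0$.
2. **Repeat** $n\leftarrow n+1$ and $\eta\leftarrow\min\{\eta,h(n),h(-n)\}$
3. **until** $n+1>|w_2|$ and $\zeta^+(n+1+w_2)>\eta$ and $\zeta^-(n+1-w_2)>\eta$.
4. Return $\eta$.

By homogeneity, $g(y)=\zeta^+y$ and $g(-y)=\zeta^-y$ for $y\ge0$. The test in line 3 can therefore be written as

$$|w_2|<n+1,\qquad g(w_2+n+1)>\eta,\qquad g(w_2-n-1)>\eta. \tag{2}$$

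When it holds, $h(j)\ge g(w_2+j)>\eta$ for all $|j|>n$. Hence the returned value is $\pi(w)$.

Each value of $h$ costs two evaluations of $\psi$. Indeed, minimizers of $\psi(\cdot,1)$ and $\psi(\cdot,-1)$ can be computed once for $B$ and $f$, and scaling them gives a minimizer of $\psi(\cdot,w_2+j)$. By convexity, $h(j)$ is attained at one of the two points of $w_1+\mathbb Z$ that bracket this minimizer.

## 3 Preprocessing step

By a theorem of Lovász [12] (see also [2, Proposition 3.2]), a maximal lattice-free set in $\mathbb R^2$ with nonempty interior is a split, a triangle or a quadrilateral, and each of its edges has a lattice point in its relative interior. For a split, $\psi$ depends on a single integer linear form, so (1) is solved by rounding. As in [8], we set splits aside, and we assume that $B$ is given with one lattice point in the relative interior of each edge. We call these points *marked*.

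Each edge contains exactly one marked point. Any three marked points therefore span a triangle that lies, apart from its vertices, in the interior of $B$. This triangle contains no other lattice point, so its area is $\frac12$ by Pick's formula. Hence an affine unimodular map sends the three points, in any prescribed order, to the vertices of

$$\Delta=\operatorname{conv}\{(0,0),(1,0),(0,1)\}.$$

If $B$ is a quadrilateral, send one marked point to $(0,0)$ and its two neighbours to $(1,0)$ and $(0,1)$. By convexity, the fourth goes to a point $(p,q)$ with $p,q>0$. Two of the triangles just considered have areas $p/2$ and $q/2$, so $(p,q)=(1,1)$.

The *width* of $B$ along $d$ is $\max_{b\in B}d^Tb-\min_{b\in B}d^Tb$. We denote by $\lambda$ the vertical width, that is, the width along $(0,1)$. We denote by $\varepsilon$ the midpoint of the interval $\{b_2:b\in B\}$. The input is *preprocessed* if it satisfies the following two conditions.

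**(P1)** If $B$ is a triangle, the marked points are the vertices of $\Delta$, and the widths along $(1,0)$ and $(1,1)$ are at least $\lambda$. If $B$ is a quadrilateral, the marked points are the vertices of $[0,1]^2$, and the width along $(1,0)$ is at least $\lambda$.

**(P2)** $|f_2+w_2-\varepsilon|\le\frac12$.

To obtain (P1), consider the six or eight affine unimodular maps that send the marked points to the vertices of $\Delta$ or of $[0,1]^2$, and choose one that minimizes the vertical width. Apply it to $B$ and $f$, and apply its linear part to $w$. To obtain (P2), add a suitable integer to $w_2$. These steps preserve the value of (1), and they are the steps carried out by Algorithms 10 and 11 of [8]. (We read lines 5–7 of Algorithm 11 as intended there: the two axis widths are compared once the marked points form the unit square, and the axes are then swapped if necessary.)

## 4 Complexity analysis

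Subsection 4.1 contains two lemmas that do not require maximality. Subsection 4.2 applies them to preprocessed triangles and quadrilaterals.

### 4.1 Convex lattice-free sets in general

Let $B$ be a compact convex lattice-free set with $f$ in its interior and with vertical width $\lambda$. The first lemma says that the algorithm stops once it has scanned all rows that meet a sufficiently large dilate of $B$.

**Lemma 2.** *Let $t>0$ satisfy $\pi(w)\le t$, and let $n\ge1$ be an integer such that*

$$|x_2-f_2-w_2|<n+1\qquad\text{for all }x\in B_t. \tag{3}$$

*Then Algorithm 1 stops after at most $n$ iterations.*

*Proof.* Suppose that iteration $n$ is reached. If $k$ attains the minimum in (1), then $f+w+k\in B_t$, so $|k_2|\le n$ by (3). At the end of this iteration we thus have $\eta=\pi(w)\le t$. Taking $x=f$ in (3) gives $|w_2|<n+1$. Also by (3), the two lines $x_2=f_2+w_2\pm(n+1)$ miss $B_t$, so $g(w_2\pm(n+1))>t\ge\eta$. Hence (2) holds. □

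The second lemma provides a value for $t$.

**Lemma 3.** *If $B$ contains a horizontal segment of length $\ell>0$, then $\pi(w)\le\frac1\ell+\frac1\lambda$ for all $w\in\mathbb R^2$.*

*Proof.* In $B-f$, take a horizontal segment $S$ of length $\ell$ and a segment $T$ joining a lowest point to a highest point. The parallelogram $\frac1\ell S+\frac1\lambda T$ has height 1, and each of its horizontal sections has length 1. It therefore contains a point of $w+\mathbb Z^2$. Since $\psi\le1$ on $S$ and on $T$, we have $\psi\le\frac1\ell+\frac1\lambda$ on the parallelogram. □

### 4.2 Maximal lattice-free sets

The next two lemmas show that, under (P1), there is a number $t$ such that

$$t\ge1,\qquad \pi(w)\le t\ \text{ for all }w\in\mathbb R^2,\qquad (2t-1)\lambda<3. \tag{4}$$

**Lemma 4.** *If $B$ is a maximal lattice-free quadrilateral satisfying (P1), then (4) holds with $t=1$.*

*Proof.* The square $[0,1]^2\subseteq B$ contains a point of $f+w+\mathbb Z^2$, so $\pi(w)\le1$. It remains to show that $\lambda<3$.

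The line through each edge of $B$ touches the square at one corner only. Hence $B$ has a top and a bottom vertex with $0<x_1<1$, and a left and a right vertex with $0<x_2<1$. Suppose that $\lambda\ge3$. By (P1), the horizontal width is also at least 3. After reflecting in the midlines of the square if necessary, the top vertex has $x_2\ge2$ and the right vertex has $x_1\ge2$. Both then satisfy $x_1+x_2>2$. This is impossible, because the edge joining them contains $(1,1)$. □

**Lemma 5.** *Let $B$ be a maximal lattice-free triangle satisfying (P1), and let $\ell$ be the length of its longest horizontal chord. Then (4) holds with $t=\frac1\ell+\frac1\lambda$.*

*Proof.* Lemma 3 gives $\pi\le t$. Since $B$ is lattice-free, $t\ge\pi(-f)\ge1$. The last condition in (4) is equivalent to

$$\frac1\lambda>\frac2\ell-1. \tag{5}$$

This is clear if $\ell\ge2$, so assume that $\ell<2$.

Let $e$ be a side of $\Delta$, and let $\ell_e|e|$ be the length of the longest chord of $B$ parallel to $e$. This chord passes through a vertex of $B$ and cuts $B$ into two triangles, one possibly degenerate. Adding their areas gives $2\operatorname{area}(B)=\ell_e\omega_e$, where $\omega_e$ is the width of $B$ along the normal $(0,1)$, $(1,0)$ or $(1,1)$ of $e$. In particular, $2\operatorname{area}(B)=\ell\lambda$. By (P1) we have $\omega_e\ge\lambda$, so $\ell_e\le\ell$ for all three sides.

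The marked points cut each edge of $B$ into two pieces. Define the *share* of a piece as its length divided by the length of its edge. Suppose that the two pieces at a vertex $v$ of $B$ have shares $\alpha$ and $\beta$, and let $e$ be the side of $\Delta$ joining their marked endpoints. The dilation with centre $v$ and ratio $1/\max\{\alpha,\beta\}$ maps $e$ into $B$. Therefore

$$\max\{\alpha,\beta\}\ge\frac1{\ell_e}\ge\frac1\ell>\frac12 .$$

Choose at each vertex a piece of share at least $1/\ell$. No two chosen pieces lie on the same edge, because the shares on an edge add up to 1. All three thus leave their vertices in the same direction around $B$. Call their shares $a,b,c$, in that cyclic order. Removing the three corner triangles from $B$ leaves $\Delta$, so

$$\begin{aligned}
\frac1{\ell\lambda}=\frac{\operatorname{area}(\Delta)}{\operatorname{area}(B)}
&=1-a(1-c)-b(1-a)-c(1-b)\\
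&=abc+(1-a)(1-b)(1-c)\;>\;\frac1{\ell^3}.
\end{aligned} \tag{6}$$

Hence $\frac1\lambda>\frac1{\ell^2}\ge\frac2\ell-1$, which is (5). □

We can now prove the main result.

**Theorem 6.** *Let $B\subseteq\mathbb R^2$ be a maximal lattice-free triangle or quadrilateral with $f$ in its interior, and let $w\in\mathbb R^2$. If the input is preprocessed, then Algorithm 1 stops after one iteration. In particular,*

$$\pi(w)=\min\{h(-1),\,h(0),\,h(1)\}.$$

*Proof.* By Lemmas 4 and 5, there is a number $t$ satisfying (4). Every $x\in B_t$ can be written as $x=b+(t-1)(b-f)$ with $b\in B$. By (P2),

$$\begin{aligned}
|x_2-f_2-w_2|&\le|b_2-\varepsilon|+(t-1)|b_2-f_2|+|\varepsilon-f_2-w_2|\\
&\le\frac\lambda2+(t-1)\lambda+\frac12=\frac{(2t-1)\lambda+1}{2}<2 .
\end{aligned}$$

Now apply Lemma 2 with $n=1$. □

Here $\psi$ is the maximum of at most four linear forms. Given the marked points, the preprocessing and the algorithm therefore take a constant number of arithmetic, comparison and rounding operations. Each coefficient costs at most six evaluations of $\psi$. For type-3 triangles, the four-iteration bound of [8] allowed eighteen.

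This completes the proof of the main result. Theorems 15, 17 and 19 of [8] are stated under numerical hypotheses, without assuming (P1). For completeness, we derive these forms too, the last with three iterations instead of four. All we need to know about triangles of types 1 and 2 is that, by definition, they contain at least four lattice points.

**Corollary 7.** *Let $B\subseteq\mathbb R^2$ be a compact convex lattice-free set with $f$ in its interior, and let $w\in\mathbb R^2$.*

*(i) Let $\mu$ be the second covering minimum of $B$, that is, the least $t$ with $B_t+\mathbb Z^2=\mathbb R^2$. If $\sigma\ge1$ and $|f_2+w_2-b_2|\le\sigma$ for all $b\in B_\mu$, then Algorithm 1 stops after at most $\lfloor\sigma\rfloor$ iterations.*

*(ii) Let $B$ be a maximal lattice-free quadrilateral or triangle of type 1 or 2. If $|f_2+w_2-b_2|\le\frac32$ for all $b\in B$, then Algorithm 1 stops after one iteration.*

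*(iii) Let $B$ be a maximal lattice-free triangle with $\lambda\le1+\frac23\sqrt3$. If $|f_2+w_2-b_2|\le1+\frac13\sqrt3$ for all $b\in B$, then Algorithm 1 stops after at most three iterations.*

*Proof.* (i) The set $B_\mu$ meets $f+w+\mathbb Z^2$, so $\pi(w)\le\mu$. Apply Lemma 2 with $t=\mu$ and $n=\lfloor\sigma\rfloor$.

(ii) By Lemma 2 with $t=n=1$, it suffices to show that $\pi\le1$ everywhere. This bound is invariant under affine unimodular maps, so we may assume (P1). Lemma 4 covers quadrilaterals. A triangle of type 1 or 2 contains an unmarked lattice point $u=(p,q)$. The unimodular symmetries of $\Delta$ permute the three integers $p$, $q$ and $1-p-q$, so we may assume that $p,q\le0$ or that $p,q\ge1$.

In the first case, the origin is a convex combination of $u$, $(1,0)$ and $(0,1)$ with positive weight on one of the last two. The edge through the origin would then contain a second marked point, which is impossible. In the second case,

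$$(1,1)=\frac{u+(q-1)(1,0)+(p-1)(0,1)}{p+q-1}\in B.$$

Hence $B\supseteq[0,1]^2$ and $\pi\le1$.

(iii) A unimodular image of $B$ contains $\Delta$, so Lemma 3 gives $\pi\le2$ everywhere. Every $x\in B_2$ equals $b+(b-f)$ for some $b\in B$. Therefore

$$|x_2-f_2-w_2|\le1+\tfrac13\sqrt3+\lambda\le2+\sqrt3<4.$$

Apply Lemma 2 with $t=2$ and $n=3$. □

## 5 Conclusion

We have shown that the trivial lifting algorithm of Fukasawa, Poirrier and Xavier stops after one iteration on every preprocessed maximal lattice-free triangle or quadrilateral. The sharp width bounds $2$ and $1+\frac23\sqrt3$ of Hurkens, which are intermediate steps in [8], are neither used nor reproved here. They can be avoided because the analysis only needs $(2t-1)\lambda<3$, and a preprocessed triangle with large lifting coefficients has small vertical width.
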